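# Equilibria of Average-Reward Distributionally Robust Markov Games beyond Weak Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the existence of Nash equilibria (NE) in finite distributionally robust Markov games (DR-MGs) with average reward. Existence was known for irreducible games, and for weakly communicating games with convex uncertainty sets and a unique optimal bias. We first obtain an exact stationary NE under a weaker condition on supports. This condition needs neither convexity nor uniqueness, and it characterizes solvability of the best-response Bellman equations. We then drop all communication assumptions. For any number of agents and arbitrary compact rectangular uncertainty sets, a robust $\epsilon$-NE exists for every $\epsilon>0$, provided the state cannot be driven with certainty around a cycle of non-absorbing states. Consequently, every finite DR-MG has a robust $\epsilon$-NE once the agents observe a public coin. The same holds if two agents can each send a free bit.

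## 1. Introduction

Markov games (Shapley, 1953) describe agents who control a common state while pursuing different rewards. When the transition law is uncertain, each agent may evaluate a joint policy by its worst performance over a set of models. This gives distributionally robust Markov games (Kardeş et al., 2011), the multi-agent version of robust MDPs (Iyengar, 2005).

Roch and Wang (2025) developed the average-reward theory of these games. Their main theorem gives a stationary robust NE when the uncertainty sets are convex and the game is either irreducible, or weakly communicating with a unique optimal bias in every best-response problem. These assumptions exclude irreversible choices between outcomes of different long-run value.

For a known transition law, Yin (2026) recently proved that approximate equilibria exist without any chain assumption. That theorem does not cover robust games, where each agent uses a different law and each law responds to the policy being evaluated. To our knowledge, no existence theorem is available for multichain robust games. Our contributions are as follows.

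**Stationary Equilibria under a Support Condition.** We prove that an exact stationary NE exists whenever certain pairs of sets of states intersect (Theorem 4.2). This contains both existence theorems of Roch and Wang and removes their convexity and uniqueness hypotheses. It also covers total-variation, Wasserstein and contamination sets of positive radius around any nominal kernel.

**Equilibria of Multichain Games.** Our main result is the existence of robust $\epsilon$-NE with no assumption on communication, recurrence or Bellman solvability (Theorem 5.2). The uncertainty sets are arbitrary compact sets, so nature may create and destroy recurrent classes. We only require a source of randomness, and a public coin always provides one (Corollary 5.3).

## 2. Preliminaries and Problem Formulation

**Distributionally Robust Markov Games.** A DR-MG has agents $1,\dots,N$, a finite state space $\mathcal S$, finite action sets $\mathcal A_i$ with product $\mathcal A$, and rewards $r_i:\mathcal S\times\mathcal A\to[0,1]$. Each pair $(s,a)$ has a nonempty compact set $\mathcal P_s^a\subseteq\Delta(\mathcal S)$, whose elements we call *rows*. Put
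$$\sigma_s^a(y)=\min_{q\in\mathcal P_s^a}\sum_{s'}q(s')y(s').$$
For vectors, $\sigma_s^a$, inequalities, the minimum $\wedge$ and addition of scalars act coordinatewise.

**Policies.** All agents observe the history $h_t=(s_0,a_0,\dots,s_t)$. A policy $\pi_i$ maps histories to $\Delta(\mathcal A_i)$, and the agents randomize independently. A policy $\tau$ of nature selects a row $\tau(h_t,a_t)\in\mathcal P_{s_t}^{a_t}$, which the agents do not observe.

**Robust Equilibria.** Define
$$f_i=\liminf_{n\to\infty}\frac1n\sum_{t<n}r_i(s_t,a_t),\qquad g_i^\pi(s)=\inf_\tau\mathbb E_s^{\pi,\tau}f_i .$$
A joint policy $\pi$ is a *robust $\epsilon$-NE* if $g_i^{(\mu_i,\pi_{-i})}(s)\le g_i^\pi(s)+\epsilon$ for all $i$, $s$ and all policies $\mu_i$. A robust NE is the case $\epsilon=0$.

For stationary $\pi$, the value $g_i^\pi$ equals the worst expected average reward over fixed kernels (Grand-Clément et al., 2023; Wang and Atia, 2026). This is the criterion of Roch and Wang.

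## 3. Hardness in Multichain DR-MGs

**Memory and approximation are unavoidable.** The Big Match has no exact equilibrium, and no stationary $\epsilon$-equilibrium for small $\epsilon$ (Blackwell and Ferguson, 1968). A public coin does not help in this zero-sum game, since a player can simulate it privately. A multichain theorem must therefore allow both history dependence and $\epsilon>0$.

**There is no common law of play.** Nature cannot be added as one more player, because she acts differently against each agent. The agents' worst-case laws may be mutually singular. A statistical test for deviations must have few false alarms under all of them.

**Nature controls recurrence.** She may keep the play in a set of states forever, leave it at will, or leave it at an arbitrarily small rate. The agents cannot count on returning to a chosen state.

## 4. Stationary NE beyond Weak Communication

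A nonempty set $U\subseteq\mathcal S$ *confines* agent $i$ if each $s\in U$ has some $a_{-i}$ such that, for every $a_i$, some row of $\mathcal P_s^{(a_i,a_{-i})}$ is supported in $U$. A nonempty set $E$ is a *shelter* if each $s\in E$ has a joint action all of whose rows are supported in $E$.

**Assumption 4.1.** Every shelter meets every set that confines some agent.

**Theorem 4.2.** Under Assumption 4.1 there are a stationary $\pi$, numbers $g_i$ and vectors $\ell_i$ such that, for all $i$ and $s$,
$$g_i+\ell_i(s)=\max_{a_i}\sum_{a_{-i}}\pi_{-i}(a_{-i}|s)\big[r_i(s,a)+\sigma_s^a(\ell_i)\big],\tag{1}$$
and $\pi_i(\cdot|s)$ is supported on maximizers. This $\pi$ is a robust NE. It remains one if nature is restricted to fixed kernels, or if the lower limit is taken after the expectation.

**Proposition 4.3.**

1. Assumption 4.1 holds in irreducible games and in weakly communicating games, with no uniqueness hypothesis. It also holds whenever every $\mathcal P_s^a$ contains a row of full support.
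2. It holds if and only if (1) is solvable for every agent $i$, every reward function and every stationary $\pi_{-i}$.

Both results are proved in Appendix B.

## 5. NE of Multichain DR-MGs

A *sure cycle* is a sequence $s_1,a_1,\dots,s_m,a_m,s_{m+1}=s_1$ in which each $\mathcal P_{s_k}^{a_k}$ contains the point mass at $s_{k+1}$. A state is *absorbing* if all its rows are the point mass at that state.

**Assumption 5.1.** At least one of the following holds.

- (a) No sure cycle passes through a non-absorbing state.
- (b) Two agents have action sets of the form $\mathcal A_i'\times\{0,1\}$, and the sets $\mathcal P_s^a$ do not depend on these two bits.

**Theorem 5.2 (NE of multichain DR-MGs).** Under Assumption 5.1, a robust $\epsilon$-NE exists for every $\epsilon>0$. This remains true if the $f_i$ are any Borel functions from plays to $[0,1]$ that are unchanged by deleting the first stage.

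For example, (a) holds for small KL balls around any kernel with at least two successors after each action at each non-absorbing state. The recurrent structure is unrestricted.

**Corollary 5.3.** If the agents observe one fair coin per stage, then every DR-MG has a robust $\epsilon$-NE for every $\epsilon>0$.

*Proof.* Append the coin to the state. No row of the new game is a point mass. ∎

### 5.1. Plans and Their Cost

Fix $\eta\in(0,1/4)$. A *cell* is a pair $(s,a)$. A *move* at $s$ is a product distribution $x$ on $\mathcal A$, and its cells are those of positive probability. Functions of actions extend to distributions by expectation. Define
$$v_i(s)=\inf_{\pi_{-i},\tau}\sup_{\pi_i}\mathbb E_s^{\pi,\tau}f_i,\qquad V_i(s,a)=\sigma_s^a(v_i),\qquad M_i(s,x)=\max_{b\in\mathcal A_i}V_i(s,b,x_{-i}).$$
Thus $M_i$ is what agent $i$ can obtain by deviating and then being punished. Since the others may play $x_{-i}$ before punishing, $M_i(s,x)\ge v_i(s)$.

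**Definition 5.4.** A *plan* from $s$ consists of:

- a joint policy $\pi$ and a stopping time $T\le\infty$;
- a *promise* $u(h)\in[-1,1]^N$ at each history up to $T$;
- for each agent $i$, a policy $\tau_i$ of nature, called the *witness* of $i$.

At an unstopped history $h$, let $Q_i(h,b)$ be the expected next value of $u_i$ under $(b,\pi_{-i},\tau_i)$. Let $\bar Q_i(h)$ and $\operatorname{Var}_i(h)$ be its mean and variance for $b\sim\pi_i(h)$. For all $i$ and all unstopped $h_t$ we require
$$M_i(s_t,\pi(h_t))\le\bar Q_i(h_t)+3\eta.\tag{2}$$

Let $F=u(h_T)$ if $T<\infty$, and $F=f$ otherwise. The *error* $\mathcal E$ of the plan is the largest of the numbers
$$u_i(h_0)-\inf_\tau\mathbb E^{\pi,\tau}F_i,\tag{3}$$
$$\mathbb E^{\pi,\tau_i}\Big[\sum_{t<T}\big((\bar Q_i-u_i)^++\operatorname{Var}_i\big)(h_t)+\mathbf 1\{T=\infty,\ f_i>\liminf_t u_i(h_t)+\eta\}\Big].\tag{4}$$
The guarantee (3) is tested against every nature, while the incentive term (4) is measured only under the agent's own witness. This asymmetry lets us handle a nature who controls recurrence.

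The *cost* of the plan is $\max\{\mathcal E,\sup_\tau\mathbb P^{\pi,\tau}(T<\infty)\}$. Let $G_s(w)$ be the infimum of the costs of plans from $s$ with $u(h_0)=w$.

### 5.2. Existence of a Nash Equilibrium

**Lemma 5.5.** If $\inf_wG_s(w)=0$ for every $s$, then a robust $6\eta$-NE exists.

**Proposition 5.6.** Under Assumption 5.1, $\inf_wG_s(w)=0$ for every $s$.

Since $\eta$ is arbitrary, these statements prove Theorem 5.2. Lemma 5.5 is proved in Appendix C.

For Proposition 5.6, we suppose that some state has positive minimal cost and isolate a class of costliest states (Appendices D and E). If some agent can be made indifferent to leaving this class, we contradict the minimality of the cheapest promise that does so (Appendix F). Only this step uses Assumption 5.1. Otherwise we build a plan below the minimal cost (Appendix G).

## 6. Conclusion

We obtained stationary robust equilibria throughout the class of games whose best-response problems always have a constant-gain Bellman solution. Outside that class, approximate robust equilibria exist for all compact rectangular uncertainty sets, given a source of randomness.

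**Limitations and Future Works.** We do not know whether Assumption 5.1 can be removed when there is no coin. By Yin (2026), it can be removed when there is no uncertainty. Theorem 5.2 concerns a history-dependent nature and the expectation of the pathwise average. It makes no claim about fixed unknown kernels or uniformity in the horizon, and it gives no algorithm.

## A. Related Works

**Non-robust Markov Games.** Vieille (2000) proved existence for two players. Solan and Vieille (2002) and Flesch and Solan (2022) obtained equilibria with private recommendations, and Neyman (2026) treated observable mixed actions. Following Cardozo (2026) and Schiffner (2026), Yin (2026) proved existence for all bounded Borel payoffs.

For singleton uncertainty sets, Theorem 5.2 is a special case of Yin's theorem. We do not use that theorem, but we borrow several ideas:

- Pricing promises by artificial stopping and own-action variance, studying the costliest histories, protecting an agent's minmax value and restarting minmax certificates all come from Yin, who credits Cardozo and Schiffner for parts of this approach.
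- Lemma C.1 adapts Martin (1998) and Ashkenazi-Golan et al. (2021).
- Our deviation test follows the likelihood-ratio idea of Alon et al. (2024).
- Exits by joint trembles appear in Vieille (2000) and Solan and Vieille (2002).
- Slow exits at indifference, combined with public lotteries, appear in Solan and Solan (2020).
- Assumption 5.1(b) supplies a jointly controlled lottery (Aumann and Maschler, 1995).

**Distributionally Robust MDPs.** Grand-Clément et al. (2023), Wang and Si (2025) and Wang and Atia (2026) treat average reward for a single agent. Assumption 4.1 is a multi-agent form of the dominion condition of Akian et al. (2020).

**Distributionally Robust Markov Games.** Kardeş et al. (2011) proved existence under discounting, and Roch and Wang (2025) is the closest average-reward work. We pass from discounted to average reward in the manner of Federgruen (1978).

## B. Proofs for Section 4

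Fix $i$, a stationary $\pi_{-i}$ and $\gamma<1$. Let $J$ be the unique solution of
$$J(s)=\max_{a_i}\sum_{a_{-i}}\pi_{-i}(a_{-i}|s)\big[r_i(s,a)+\gamma\sigma_s^a(J)\big].$$

**Lemma B.1.** Under Assumption 4.1, $\max J-\min J$ is bounded uniformly in $\gamma$ and $\pi_{-i}$.

*Proof.* Otherwise take a sequence along which the span diverges, $\pi_{-i}$ converges, and $(J-\min J)/(\max J-\min J)$ converges to some $\phi$. Since $r_i$ and $(1-\gamma)J$ are bounded,
$$\phi(s)=\max_{a_i}\sum_{a_{-i}}\pi_{-i}(a_{-i}|s)\,\sigma_s^a(\phi),\qquad\min\phi=0,\quad\max\phi=1.$$
Then $\{\phi=0\}$ confines $i$ and $\{\phi=1\}$ is a shelter. These sets are disjoint, a contradiction. ∎

*Proof of Theorem 4.2.* For fixed $\gamma$, the solution $J$ is continuous in $\pi_{-i}$, being the fixed point of a contraction. The greedy correspondence therefore has a closed graph and nonempty convex values. Kakutani's theorem gives a joint policy in which everyone is greedy.

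Let $\gamma\to1$. By Lemma B.1, these policies and the quantities $(1-\gamma)\min J_i$ and $J_i-\min J_i$ converge along a subsequence. The limits $\pi,g_i,\ell_i$ satisfy (1) and the support condition.

Consider the bounded increments $r_i(s_t,a_t)+\ell_i(s_{t+1})-\ell_i(s_t)-g_i$. Under $\pi$ and any $\tau$, their conditional means are nonnegative. Under any deviation of $i$ and the fixed kernel attaining each $\sigma_s^a(\ell_i)$, they are nonpositive. Telescoping and the martingale law of large numbers give the equilibrium inequalities, both almost surely and for expected averages. ∎

*Proof of Proposition 4.3.* (1) With irreducibility or full-support rows, $\mathcal S$ is the only shelter.

Weak communication, as defined by Roch and Wang, means the following. For each $i$, $\pi_{-i}$ and kernel, there is a set $\mathcal S_1$ within which agent $i$ can reach any state from any other, and whose complement is transient under all stationary joint policies.

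Suppose $U$ confines $i$. Choose $\pi_{-i}$ and a kernel under which $i$ cannot leave $U$. Then $U$ contains a recurrent state, so $\mathcal S_1\subseteq U$. Every shelter contains a state that is recurrent under this kernel and some stationary joint policy. It therefore meets $\mathcal S_1$.

(2) Sufficiency follows from Lemma B.1 by letting $\gamma\to1$ with $\pi_{-i}$ fixed. Conversely, let $U$ confine $i$ and let $E$ be a disjoint shelter. Take $r_i=\mathbf 1_E$, and let $\pi_{-i}$ use the actions defining $U$ and $E$. Given a solution of (1), the telescoping argument yields $g_i\ge1$ from $E$ and $g_i\le0$ from $U$. ∎

## C. Minmax Values and Monitoring

From now on, the $f_i$ are arbitrary payoffs as in Theorem 5.2.

**Lemma C.1.** For each $i$, $s$ and $\delta>0$, there is a function $d$ on the histories from $s$ such that:

1. $d(h_0)\ge v_i(s)-\delta$ and $0\le d(h_t)\le v_i(s_t)$;
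2. $d(h_t)\le\Phi_{s_t}(d(h_t,\cdot,\cdot))$, where $\Phi_s(r)=\min_x\max_{a_i}\sum_{a_{-i}}x_{-i}(a_{-i})\sigma_s^a(r(a,\cdot))$;
3. $\limsup_td(h_t)\le f_i$ on every play.

*Proof.* If $v_i(s)\le\delta$, take $d=0$. Otherwise consider the following game, with initial claim $v_i(s)-\delta$.

At history $h_t$ with claim $c$, Player I offers a rational vector $r\in[0,1]^{\mathcal A\times\mathcal S}$ with $\Phi_{s_t}(r)\ge c$. Player II extends the history by some $(a,s')$ with $r(a,s')>0$, and this number becomes the claim. Player I wins if the upper limit of the claims is at most $f_i$. Perfect-information games with countably many moves and a Borel winning set are determined (Martin, 1975).

Suppose II has a winning strategy. At a position consistent with it, let $r^*(a,s')$ be the infimum of $r(a,s')$ over legal offers answered by $(a,s')$, with $\inf\emptyset=1$. Then $\Phi_{s_t}(r^*)\le c$. Otherwise a rational vector slightly below $r^*$ on its positive coordinates, and zero elsewhere, would be a legal offer with no possible answer.

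Attach positions to histories recursively. If $r^*(a,s')<1$, use an offer answered by $(a,s')$ whose claim is at most $r^*(a,s')+\delta2^{-t-2}$. Otherwise set the claim to $1$ forever. The opponents and nature can then bound the expected increase of the claim at stage $t$ by $\delta2^{-t-2}$. The claims converge almost surely, and their limit is at least $f_i$. This holds agent $i$ to $v_i(s)-\delta/2$, a contradiction.

So I has a winning strategy. Let $d$ be its claims, extended by zero after a zero coordinate. This gives parts 2 and 3 and the initial bound. Against any opponents and nature, agent $i$ can make $d$ a bounded submartingale from $h_t$ on, and so earn at least $d(h_t)$. Hence $d(h_t)\le v_i(s_t)$. ∎

*Proof of Lemma 5.5.* It suffices to treat one initial state. Take a plan of cost at most $\xi$ with initial promise $w$, and extend $\pi$ and the witnesses arbitrarily after $T$.

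**Step 1: Bad plays.** For agent $i$, put $\Sigma_t=\sum_{k<t}(Q_i(h_k,a_{i,k})-u_i(h_k))$. Call a play *bad for $i$* if one of the following holds:

- $T<\infty$;
- $f_i>\liminf u_i+\eta$;
- $\Sigma_t+(\bar Q_i-u_i)^+(h_t)>\eta$ for some $t<T$.

Under $(\pi,\tau_i)$, the last expression is at most a martingale of variance at most $\xi$, plus a nonnegative sum of mean at most $\xi$. By the inequalities of Kolmogorov and Markov, bad plays have probability at most $2\xi+2\xi/\eta+4\xi/\eta^2$. By outer regularity they lie in an open set $O_i$ of probability at most $\beta$, where $\beta>0$ tends to $0$ with $\xi$.

**Step 2: The test.** Let $Y(h)=\beta+\mathbb P_h^{\pi,\tau_i}(O_i)$, using the continuation law from $h$. Let $Y(h,b)$ be the expected next value of $Y$ under $(b,\pi_{-i},\tau_i)$. Define
$$\Lambda_i(h_t)=\prod_{k<t}\frac{Y(h_k,a_{i,k})}{Y(h_k)}.$$
If $i$ follows $\pi_i$, then $\Lambda_i$ is a nonnegative martingale whatever the others and nature do. It reaches $\beta^{-1/2}$ with probability at most $\sqrt\beta$.

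The agents follow $\pi$ until some $\Lambda_j$ reaches $\beta^{-1/2}$. For the least such $j$, the others then switch to policies which, with a suitable nature, hold $j$ to $v_j+\eta$. Under compliance and any $\tau$, agent $i$ earns at least $w_i-3\xi-N\sqrt\beta$.

**Step 3: Deviations.** Let $i$ deviate. Ignoring the other agents' alarms changes her payoff by at most $N\sqrt\beta$. Let $R$ be the stage at which her action triggers her own alarm. Nature uses $\tau_i$ before $R$, minimizes $v_i$ at $R$, and punishes afterwards. Against this fixed nature we may assume the deviation is pure, so $R$ is a stopping time.

Let $R'$ be the first time at which all continuations lie in $O_i$. Until $R$, the process $Y/\Lambda_i$ is a nonnegative martingale with initial value at most $2\beta$. It is at least $\sqrt\beta$ at time $R'$ on the event $\{R'\le R,\ R'<\infty\}$. This event thus has probability at most $2\sqrt\beta$.

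The process $X_t=u_i(h_t)-\Sigma_t$, stopped at $R\wedge R'$, is a martingale bounded below by $-4$. Its limit satisfies $\mathbb EX_\infty\le w_i$.

- If $R<R'$, then (2) bounds her conditional payoff by $\bar Q_i(h_R)+4\eta\le X_\infty+5\eta$.
- If $R=R'=\infty$, the play is outside the open set $O_i$, so $f_i\le X_\infty+2\eta$.

She therefore earns at most $w_i+5\eta+(N+10)\sqrt\beta$. Take $\xi$ small. ∎

## D. The Costliest States

Appendices D–G prove Proposition 5.6. Suppose that $G_s\ge c_0>0$ for some state $s$.

### D.1. The Cost Inequality

Stopping at once gives $G_s\le1$. Changing only the initial promise shows that $G_s$ is $1$-Lipschitz for $\|\cdot\|_\infty$.

Given a plan with initial promise $w$, attach a nearly cheapest plan at each stopping history. Each of (3) and (4) increases by at most the supremum over $\tau$ of the expected attached cost. The same supremum bounds the new stopping probability. Hence
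$$G_s(w)\le\mathcal E+\sup_\tau\mathbb E^{\pi,\tau}\big[\mathbf 1_{T<\infty}G_{s_T}(F)\big].\tag{5}$$

Let $\Psi(w)=\kappa|w+1|^2+\psi\cdot(w+1)$, where $|\cdot|$ is Euclidean and $\psi\in(0,\kappa)^N$. Take $\kappa>0$ so small that $\Psi\le c_0/2$ and $\|\nabla\Psi\|_1\le1$ on $[-1,1]^N$. Put
$$H_s=G_s+\Psi,\qquad B_s=\{w\in[-1,1]^N:w\ge v(s)-\eta\}.$$
The minimum $c_s$ of $H_s$ on $B_s$ is concave in $\psi$, and each minimizer $w$ gives the supergradient $w+1$. Choose $\psi$ at which all the $c_s$ are differentiable. Each $H_s$ then has a unique minimizer $p_s$ on $B_s$.

Let $c^*=\max_sc_s\ge c_0$, let $p$ be the minimizer at a state attaining $c^*$, and set
$$C=\{s:c_s=c^*,\ p_s=p\}.$$

Let $\mathcal H=H_{s_T}(F)$ if $T<\infty$, and $\mathcal H=\Psi(F)\le c^*/2$ otherwise. We have $\Psi(w)=\Psi(F)-\nabla\Psi(w)\cdot(F-w)-\kappa|F-w|^2$, with $\nabla\Psi>0$ and $\mathbb EF\ge w-\mathcal E$. So (5) gives
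$$H_s(w)\le2\mathcal E+\sup_\tau\mathbb E^{\pi,\tau}\big[\mathcal H-\kappa|F-w|^2\big].\tag{6}$$

A *one-step plan* has $T=1$, a move $x$, and promises $u(a,s')$. Its initial promise is $\sum_ax(a)\sigma_s^a(u(a,\cdot))$, and its witnesses attain these minima. Its error is $\max_i\operatorname{Var}_i$.

### D.2. Neutral Moves

Fix $s\in C$ and omit it from the notation. Put $z(a)=\sigma_s^a(p_\cdot)$, so that $z\ge V-\eta$.

A cell is *neutral* if $z(a)=p$ and it has a row supported in $C$. Let $\mathrm n(x)$ be the probability of non-neutral cells under $x$, and call $x$ neutral if $\mathrm n(x)=0$. The *regret* of $b\in\mathcal A_i$ at $x$ is $\max_{b'}z_i(b',x_{-i})-z_i(b,x_{-i})$.

**Lemma D.1.** There are $\epsilon_1\in(0,\eta/3)$ and $K$ with the following property. If $s\in C$ and every action used by $x$ has regret at most $3\epsilon_1$, then
$$\mathrm n(x)\le K\Delta,\qquad\Delta=\max_i\,(v_i(s)-\eta-z_i(x))^+.$$

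*Proof.* Use the one-step plan with move $x$ and promises $p_{s'}$, and put $u=z(x)$. It satisfies (2), since $M_i(x)\le u_i+3\epsilon_1+\eta$. We have $\sum_bx_i(b)|z_i(b,x_{-i})-u_i|\le4\mathrm n(x)$, so $\mathcal E\le12\epsilon_1\mathrm n(x)$. Also $|u-p|\le2\sqrt N\,\mathrm n(x)$.

For each cell choose a row $q_a$ maximizing $\sum_{s'}q_a(s')G_{s'}(p_{s'})$. Expanding $\Psi$ at $p$ in (5) gives
$$H_s(u)\le c^*+\mathcal E+\kappa|u-p|^2-\sum_ax(a)\omega(a),$$
where
$$\omega(a)=\sum_{s'}q_a(s')\big[c^*-c_{s'}+\kappa|p_{s'}-p|^2\big]+\nabla\Psi(p)\cdot\Big(\sum_{s'}q_a(s')p_{s'}-z(a)\Big).$$
Both parts of $\omega(a)$ are nonnegative, and both vanish only at neutral cells. Thus $\omega(a)\ge\omega_0>0$ at all non-neutral cells.

The case $\Delta>\epsilon_1$ is trivial for $K\ge1/\epsilon_1$, so assume $\Delta\le\epsilon_1$. By (6), $H_s(u)\le c^*+24\epsilon_1$, and $u$ is within $\epsilon_1$ of $B_s$. Uniqueness of the minimizer forces $|u-p|\to0$ uniformly as $\epsilon_1\to0$. For small $\epsilon_1$ we obtain
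$$c^*-2\Delta\le H_s(u)\le c^*-\omega_0\mathrm n(x)/2.\qquad∎$$

By uniqueness again, there is $\omega_1\in(0,1)$ such that
$$H_s(w)\ge c^*+\omega_1\quad\text{if }s\in C,\ w\in B_s,\ \|w-p\|_\infty\ge\epsilon_1/4.\tag{7}$$
Put $\epsilon_2=\min\{\epsilon_1/4,\omega_1/20\}$. A *lever* of agent $i$ at a neutral move $x$ is an action $b$ whose *value* $z_i(b,x_{-i})$ satisfies
$$M_i(x)-\eta-\epsilon_2\le z_i(b,x_{-i})\le p_i-\epsilon_1/2.$$

### D.3. Selecting Moves

A *$\delta$-table* at $s$ is a pair $d\in\mathbb R^N$, $D:\mathcal A\to[0,1]^N$ such that
$$d\ge v(s)-2\delta,\qquad V-2\delta\le D\le V,\qquad\max_bD_j(b,x_{-j})\ge d_j\ \text{ for all }j,x.$$
The pair $(v(s),V)$ is an example.

**Lemma D.2.** Let $s\in C$ and $0<\lambda\le\min\{\epsilon_2/2,\epsilon_1/(8K)\}$. Let $(d^k,D^k)$ be $\delta_k$-tables with $\delta_k\to0$. Along a subsequence there are moves $x^k$ converging to a neutral move $x$, with the following properties.

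1. If agent $j$ has no lever at $x$, then $M_j(x)\le V_j(x)+2\lambda$ and $V_j(x)\ge v_j(s)$. If the latter is an equality, then $V_j(b,x_{-i})\ge v_j(s)-\lambda$ for all $i\ne j$ and $b\in\mathcal A_i$.
2. Suppose nobody has a lever and $V(x)=v(s)$. Then $D^k(x^k)\ge d^k$ for large $k$. Moreover, every action $b$ used by $x_j^k$ satisfies $V(b,x_{-j})\ge v(s)-2\lambda$ and $\mathrm n(b,x_{-j})\le2K\lambda$.

*Proof.* **Step 1: Protective replies.** Fix a $\delta$-table. Let $R_j(x)$ consist of the distributions $m$ supported on $2\lambda$-best replies to $x_{-j}$ in $D_j$ that satisfy
$$D_j(m,x_{-j})\ge d_j,\qquad(1-\lambda)D_j(m,x_{-j})+\lambda D_j(m,b,x_{-ij})\ge d_j-\lambda^2\tag{8}$$
for all $i\ne j$ and $b\in\mathcal A_i$. This correspondence has convex values and a closed graph.

To see that $R_j(x)$ is nonempty, give the inequalities (8) weights $\mu_0,\mu_{ib}\ge0$ of sum one. Let each opponent $i$ independently play $b$ with probability $\lambda\mu_{ib}$, and $x_i$ with the remaining probability. A best reply to this product earns at least $d_j$, and is a $2\lambda$-best reply to $x_{-j}$. The product is within $\lambda^2(1-\mu_0)$, in total variation, of
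$$x_{-j}+\lambda\sum_{i,b}\mu_{ib}\big((b,x_{-ij})-x_{-j}\big).$$
So this reply satisfies the weighted sum of (8). The minimax theorem gives one $m$ satisfying all of (8).

**Step 2: A fixed point.** Take a continuous $\varphi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\epsilon_1]$ and to $0$ on $[2\epsilon_1,\infty)$. Kakutani's theorem gives a triple $(x,m,y)$ such that, for each $j$:

- $m_j\in R_j(x)$;
- $y_j$ is a best reply to $x_{-j}$ in $z_j$;
- $x_j$ keeps the fraction $\varphi(\text{regret of }b)$ of each mass $m_j(b)$, and transfers the rest to $y_j$.

Every action used by $x$ has regret at most $2\epsilon_1$. Also $z_j(x)\ge z_j(m_j,x_{-j})\ge v_j(s)-\eta-2\delta$. Lemma D.1 gives $\mathrm n(x)\le2K\delta$.

Apply this to each table. Pass to a subsequence with fixed supports and limit $(x,m,y)$. Then $x$ is neutral, and $m_j$ satisfies the conditions of Step 1 for the table $(v(s),V)$.

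**Step 3: Part 1.** Suppose $j$ has no lever. Then each action used by $m_j^k$ has $z_j(b,x_{-j})>p_j-\epsilon_1/2$. We claim $x_j=m_j$.

If $\max_bz_j(b,x_{-j})=p_j$, these actions have regret below $\epsilon_1$, so nothing is transferred. If the maximum exceeds $p_j$, a positive transfer would contradict neutrality. This proves the claim, and part 1 follows from Step 1.

**Step 4: Part 2.** Let $b\in\mathcal A_j$ have regret at most $2\epsilon_1$ at $x$, with $z_j(b,x_{-j})\ge v_j(s)-\eta-2\lambda$. Apply Lemma D.1 to $((1-t)x_j+tb,x_{-j})$ for small $t$. By part 1, $\Delta\le2t\lambda$. Hence $\mathrm n(b,x_{-j})\le2K\lambda$.

Taking $b$ to be a best reply gives $\max_bz_j(b,x_{-j})\le p_j+4K\lambda\le p_j+\epsilon_1/2$. The actions used by $m_j^k$ therefore have regret below $\epsilon_1$ at $x$. So $x^k=m^k$ for large $k$, and $D^k(x^k)\ge d^k$.

These actions are $2\lambda$-best replies in $V_j$. Part 1 and the preceding estimate give the remaining inequalities. ∎

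## E. A Minimal Class

Agent $j$ is *calm* at a move $x$ if $M_j(x)\le V_j(x)+\eta$. We use two kinds of neutral moves at states of $C$.

- A neutral move is *marked* if some agent has a lever, and every agent $j$ without a lever satisfies the following. She is calm and $V_j(x)\ge v_j(s)$. In case of equality, $V_j(b,x_{-i})\ge v_j(s)-\epsilon_2$ for all $i\ne j$ and $b\in\mathcal A_i$.
- A finite family of neutral moves $(s_k,x_k)$ is *balanced* if everyone is calm at each of them, and $\sum_k\mu_k(V(s_k,x_k)-v(s_k))\ge0$ for some positive weights $\mu_k$.

Let $Z\subseteq C$. A move at a state of $Z$ is *$Z$-usable* if it is marked, or belongs to a balanced family with all its states in $Z$. A cell *keeps* $Z$ if, for some constant $K'$, all its rows satisfy
$$q(C\setminus Z)\le K'q(\mathcal S\setminus C).\tag{9}$$
A nonempty $Z$ is *closed* if all cells of $Z$-usable moves keep $Z$. The set $C$ is closed.

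Fix a minimal closed set $Z$. Call its $Z$-usable moves, and their cells, *usable*. Every state of $Z$ has a usable move, because the move in Lemma D.2 is either marked or balanced by itself. By neutrality and (9), every usable cell has a row supported in $Z$. In particular, usable cells satisfy $V_j\le\bar v_j:=\max_Zv_j$.

**Lemma E.1.**

1. For $s'\in Z$ and $\xi>0$, there are a policy of bounded length with usable moves, and a policy of nature, that reach $s'$ before leaving $Z$ with probability at least $1-\xi$ from every state of $Z$.
2. If $j$ has no lever at any marked move at a state of $Z$ where $v_j=\bar v_j$, then $v_j$ is constant on $Z$.

*Proof.* We use a maximum principle. Let $\phi:\mathcal S\to\mathbb R$ and $Z'=\arg\max_Z\phi$. Suppose that $q\cdot\phi\ge\max_Z\phi$ for all rows of all cells of $Z'$-usable moves. Then $q(Z\setminus Z')$ is at most a constant times $q(\mathcal S\setminus Z)$. These moves are also $Z$-usable, so (9) shows that their cells keep $Z'$. Minimality gives $Z'=Z$.

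(1) Let $\rho(s)$ be the supremum of the stated probability, with $\rho=0$ outside $Z$. Suppose $\min_Z\rho<1$. At a minimizing state, nature may use any row $q$ at one cell of a usable move, and rows supported in $Z$ at the others. This gives $q\cdot\rho\le\min_Z\rho$. The principle with $\phi=-\rho$ contradicts $\rho(s')=1$.

(2) Take $\phi=v_j$. The cells of $Z'$-usable moves have $V_j\le\bar v_j$. The definitions of marked and balanced force equality at each such cell, so the principle applies. ∎

We call the policy in part 1 a *trip* to $s'$, and say that the accompanying nature *guides* it. A trip fails if its deadline passes without a visit to $s'$.

In the plans below, play stops when it leaves $Z$ or when an unprescribed cell occurs. The promise at such a stop is $p_{s_T}$.

Let $\zeta_j$ be the infimum of the conditional mean of $p_{s',j}$ given $s'\notin Z$, over rows of usable cells with $q(Z)<1$. Put $\zeta_j=1$ if there is no such row. Neutrality gives $\zeta\ge p$. For every usable cell,
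$$\sigma_s^a\big(w\text{ on }Z,\ p_{s'}\text{ off }Z\big)=w\qquad\text{whenever }w\le\zeta.\tag{10}$$
We also use the following bound on a summand of (4):
$$(\bar Q_j-u_j)^++\operatorname{Var}_j\le3\sum_b\pi_j(b|h_t)\,|Q_j(h_t,b)-u_j(h_t)|\le3\,\mathbb E^{\pi,\tau_j}\big[|u_j(h_{t+1})-u_j(h_t)|\ \big|\ h_t\big].\tag{11}$$

**Lemma E.2.** Let $\zeta_j<1$ and $\xi>0$. There are a policy of bounded length with usable moves, and a witness, under which play leaves $Z$ with probability at least $1-\xi$. With the constant promise $\zeta_j$, these stages contribute $O(\xi)$ to (4) for agent $j$.

*Proof.* Choose a cell of a usable move $x$ at some state $s$, and a row $q$ whose conditional mean is at most $\zeta_j+\xi$. Repeat many times a trip to $s$, followed by $x$ if the trip succeeds. The witness guides the trips. During $x$ she uses $q$ at the chosen cell and rows supported in $Z$ elsewhere.

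Choose the number of repetitions first, and then make the trips sufficiently accurate. By (11), the stages with $x$ contribute at most $3\xi$ and the trips contribute $O(\xi)$. ∎

We call this routine *exposing* agent $j$. Any other witness can keep the play in $Z$ during the routine, at no error.

## F. Classes with a Marked Move

Suppose $Z$ has a marked move. Let $I\ne\emptyset$ be the set of agents with a lever at some marked move in $Z$.

For $j\notin I$, put $\theta_j=\bar v_j-\eta$. By Lemma E.1, $v_j$ is constant on $Z$.

For $i\in I$, let $\theta_i$ be the larger of $\bar v_i-\eta$ and the supremum of the values of those levers. By Lemma E.1, one such lever occurs at a state with $v_i=\bar v_i$. Hence $\theta_i\le p_i-\epsilon_1/4$, and some lever of $i$ has value in $[\theta_i-2\epsilon_2,\theta_i]$.

We have $\theta\le p$, and every usable move satisfies $M\le\theta+2\eta$. So (2) holds at a usable move whenever $\bar Q\ge\theta-\eta$.

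A *trap* is a nonempty proper subset of $Z$ at whose states every usable cell has a row supported in that subset. Put $\chi=p$ if a trap exists, and $\chi=\zeta$ otherwise. Define
$$\bar H(w)=\max\Big\{c^*,\min_{s\in Z}H_s(w)\Big\}.$$

**Lemma F.1.** If $w\ge\theta-\eta$, then $H_s(w\wedge\chi)\le\bar H(w)$ for all $s\in Z$.

*Proof.* Let $s'$ minimize $H_{s'}(w)$ over $Z$. We use the promise $w\wedge\chi$ until the stop.

Suppose there is a trap. Make successive trips to a state in the trap, to a state of $Z$ outside it, and to $s'$. Stop with promise $w$ if all succeed, and with promise $p$ at the first failure. If $w_j\le p_j$, the witness of $j$ guides all three trips. Otherwise she guides the first and then stays in the trap.

Suppose there is no trap. Then we can order $Z$, starting with $s'$, so that each later state has a usable cell whose rows all charge earlier states or $\mathcal S\setminus Z$. By compactness, the corresponding moves reach $s'$ or leave $Z$ almost surely against every nature. First expose each $j$ with $\zeta_j<w_j$. Then play these moves, and stop at $s'$ with promise $w$. The witnesses of unexposed agents stay in $Z$.

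In both cases (10) makes the promise a submartingale under every $\tau$. So (2) holds and (3) is nonpositive. By (11) and Lemma E.2, (4) can be made arbitrarily small. Since $\mathcal H\le\bar H(w)$, inequality (6) completes the proof. ∎

**Lemma F.2.** There is $\rho>0$ with the following property. For $y,y'\in[\theta-\eta,\chi]$, there is a vector $m$ such that each $m_j$ lies between $y_j$ and $y'_j$,
$$\bar H(m)\le\max\{\bar H(y),\bar H(y')\},$$
and $\rho\le(y_j-m_j)/(y_j-y'_j)\le1-\rho$ whenever $y'_j<y_j$.

*Proof.* Under Assumption 5.1(b), take a usable move and replace the two bits by independent fair coins. Promise $y$ on $Z$ if they agree, and $y'$ otherwise. This one-step plan has zero error and initial promise $m=(y+y')/2$. Apply (6) and Lemma F.1.

Now assume 5.1(a). The set $Z$ contains no absorbing state. Otherwise minimality would reduce $Z$ to that state, where there are no levers. So some usable cell $(s,a)$ has no row that is a point mass in $Z$, since following such rows would produce a sure cycle.

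Choose a row $q^0$ of this cell supported in $Z$, and a state $s_1$ that it charges. By compactness there is $\rho>0$ with $q^0(s_1)\ge\rho$ and $q(s_1)\le1-\rho$ for all rows $q$ of the cell. Put
$$m=\sigma_s^a\big(y'\text{ at }s_1,\ y\text{ on }Z\setminus\{s_1\},\ p_{s'}\text{ off }Z\big).$$
The upper bounds on $m_j$ follow by using $q^0$. The lower bounds follow from (10) and $q(s_1)\le1-\rho$.

Play a usable move $x$ containing $a$. Use the above promises after $a$, and promise $m$ on $Z$ after the other cells of $x$. Every cell of $x$ has value $m$, so the error is zero. By (6) and Lemma F.1,
$$\bar H(m)\le x(a)\max\{\bar H(y),\bar H(y')\}+(1-x(a))\bar H(m).\qquad∎$$

**The contradiction.** Let $w$ minimize $\bar H$ on the nonempty compact set
$$\mathcal W=\{w:\theta\le w\le\chi,\ w_i=\theta_i\text{ for some }i\in I\}.$$
By (7), $\bar H(w)\ge c^*+\omega_1$.

Take $i\in I$ with $w_i=\theta_i$. Choose a marked move $x$ at some $s\in Z$ and a lever $b$ of $i$ such that $e=z(b,x_{-i})$ has $e_i\in[\theta_i-2\epsilon_2,\theta_i]$. Since $x$ is neutral, $x_i$ does not use $b$.

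For small $t>0$, let $i$ play $(1-t)x_i+tb$ while the others play $x_{-i}$. Promise $p_{s'}$ after $b$, and $w$ on $Z$ after the cells of $x$. This one-step plan satisfies (2). Its initial promise is $w'=(1-t)w+te$, and its error is at most $4t\epsilon_2^2+4t^2$. By (6) and Lemma F.1,
$$H_s(w')\le\bar H(w)-t\omega_1+8t\epsilon_2^2+8t^2.$$

For $j\notin I$ we have $V_j(x)=v_j(s)$, so the definition of a marked move gives $e_j\ge\theta_j-\epsilon_2$. Raise any such coordinate of $w'$ that lies below $\theta_j$ to $\theta_j$. This costs at most $2t\epsilon_2$. Then take the minimum with $\chi$ and apply Lemma F.1. For small $t$ we obtain $y'\in[\theta-\eta,\chi]$ with
$$\bar H(y')<\bar H(w),\qquad y'_i\le\theta_i,\qquad y'_j\ge\theta_j\quad(j\notin I).$$

Start from $y=p$ and apply Lemma F.2 repeatedly. Replace $y$ by $m$ if $m_k>\theta_k$ for all $k\in I$, and replace $y'$ by $m$ otherwise. Each step shrinks $(y-y')^+$ by a factor of at most $1-\rho$. Every limit point of the vectors $y$ therefore lies in $\mathcal W$. Its $\bar H$-value is at most that of the initial $y'$, contradicting the choice of $w$.

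## G. Classes with No Marked Move

Suppose $Z$ has no marked move. By Lemma E.1, $v$ equals a constant vector $v^*$ on $Z$.

Call a cell at a state of $Z$ *inner* if it is neutral, keeps $Z$, and has $V=v^*$. Call it *outer* otherwise. A move is inner if all its cells are. Usable cells have $V\le v^*$, and balance forces equality. So the usable moves are exactly the inner moves with $M\le v^*+\eta$.

### G.1. Joint Exits

A *gate* at $s\in Z$ consists of an inner move $x$ with $M(x)\le v^*$, a set $L$ of at least two agents, and actions $b_i\notin\operatorname{supp}x_i$ for $i\in L$. We require that $(b_L,x_{-L})$ is not inner, while $(b_{L'},x_{-L'})$ is inner for all $L'\subsetneq L$.

The *law* of the gate is $(b_L,x_{-L})$ conditioned on outer cells. In the *gate move* with tremble $t$, each $i\in L$ plays $(1-t)x_i+tb_i$ and the others play $x_i$. Conditional on an outer cell, this move has the law of the gate. Let $\mathcal D_s$ be the convex hull of the laws of gates at $s$.

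**Lemma G.1.** Let non-inner moves $y^k$ converge to an inner move $x$ with $M(x)\le v^*$. Suppose $(b,x_{-j})$ is inner for every action $b$ used by $y_j^k$. Then all limit points of $y^k(\cdot\,|\,\text{outer})$ lie in $\mathcal D_s$. Moreover, $\mathcal D_s$ is compact.

*Proof.* Decompose $y^k$ according to the partial profile $b_L$ of actions played outside the supports of $x$. Conditional on $b_L$, the other actions converge in law to $x_{-L}$ and have the same support.

The probability of $b_L$ is negligible compared with that of any proper subprofile. Asymptotically, all outer mass therefore comes from minimal $b_L$ for which $(b_L,x_{-L})$ is not inner. By hypothesis these have $|L|\ge2$, so they define gates.

For compactness, take a sequence of gates. Along a subsequence, $b_L$ and the supports are fixed and the base moves converge. Their gate moves with tremble $1/k$ satisfy the hypotheses above. So $\mathcal D_s$ contains the closure of the set of gate laws, and equals the convex hull of that compact set. ∎

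Call $W\subseteq Z$ *draining* if some convex combination $\nu^W=\sum_k\mu_k\nu_k$ of laws of gates at states of $W$ has $V(\nu^W)\ge v^*$. Supersets of draining sets are draining. For each draining $W$, fix one such combination with positive weights, and put
$$e^W=z(\nu^W)\ge v^*-\eta.$$

The law $\nu^W$ charges a non-neutral cell. Otherwise its gate moves with small trembles would form a balanced family. They would then be usable, hence inner.

**Lemma G.2.** Suppose $W$ is not draining. There are $\alpha\in(0,\infty)^N$ and $\delta\in(0,\eta/2)$ such that every $\delta$-table at a state of $W$ admits a usable move $y$ with $\alpha\cdot D(y)\ge\alpha\cdot d$.

*Proof.* By compactness and strict separation from the nonnegative orthant, there is $\alpha\ge0$ with
$$\alpha\cdot V(\nu)<\alpha\cdot v^*\qquad(s\in W,\ \nu\in\mathcal D_s).\tag{12}$$
After a small perturbation, all coordinates of $\alpha$ are positive.

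Suppose the conclusion fails at one state $s$ for $\delta_k$-tables with $\delta_k\to0$. Fix a small $\lambda$ and apply Lemma D.2. The limit $x$ is not marked, so nobody has a lever and $x$ is balanced by itself. Thus $x$ is inner, $M(x)\le v^*+2\lambda$, and part 2 of that lemma applies.

For large $k$, write $x_j^k=(1-\lambda)x_j+\lambda r_j^k$ with $r_j^k$ a distribution. Then $x^k$ is a convex combination of the moves
$$y^\lambda=\big((1-\lambda)x_j+\lambda b_j\big)_j,\qquad b_j\in\operatorname{supp}x_j^k.$$
One of these satisfies $\alpha\cdot D^k(y^\lambda)\ge\alpha\cdot d^k$ for infinitely many $k$. By assumption it is not usable. Since $M(y^\lambda)\le v^*+\eta$, it is not inner. Letting $k\to\infty$ gives $\alpha\cdot V(y^\lambda)\ge\alpha\cdot v^*$. The same inequality holds for its conditional law on outer cells.

Now let $\lambda\to0$ along a subsequence with fixed $b$, fixed supports, and $y^\lambda\to x^0$. The move $x^0$ is inner, with $M(x^0)\le v^*$.

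By Lemma D.2, $(b_j,x^0_{-j})$ is neutral and has $V\ge v^*$. A small tremble from $x^0$ toward $b_j$ is thus balanced by itself, so $(b_j,x^0_{-j})$ is inner. The other actions used by $y^\lambda_j$ come from the inner move $x$, whose support contains that of $x^0$. They too are inner against $x^0_{-j}$. Lemma G.1 now contradicts (12). ∎

### G.2. Plays That Remain in the Class

For a play that stays in $Z$, let $W_\infty$ be the set of states visited infinitely often. Put $\tilde f=e^{W_\infty}$ if $W_\infty$ is draining, and $\tilde f=f$ otherwise.

A policy with usable moves *secures* $y$ if, against every nature, $\tilde f\ge y$ almost surely on the event that the play stays in $Z$.

**Lemma G.3.** For each $\xi>0$ there are $y\ge v^*-\eta$ and a policy $\hat\pi$ that secures $y$ from every state of $Z$, with the following property. For each $j$ and each initial state in $Z$, some nature gives probability at least $1-\xi$ to
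$$E_j=\{\text{the play stays in }Z\text{ and }\tilde f_j<y_j+\xi\}.$$

*Proof.* **Step 1: A rule for a non-draining set $W$.** Take $\alpha,\delta$ from Lemma G.2. Each agent carries a function from Lemma C.1. When its value falls below $v_j^*-2\delta$, it is replaced by a fresh function rooted at the current history.

Let $d_j$ be the current value after any replacement. At each successor history, with state $s'$, let $\bar d_j$ be the larger of the inherited value and $v_j(s')-2\delta$. Then $d$ and $D(a)=\sigma_s^a(\bar d)$ form a $\delta$-table. Play the move from Lemma G.2.

Until the play leaves $W$, the process $\alpha\cdot\bar d$ is a bounded submartingale under every nature. Each replacement adds at least $\delta\min_j\alpha_j$ to its drift, so almost surely there are finitely many. By Lemma C.1, $f\ge v^*-2\delta$ almost surely on plays that stay in $W$.

**Step 2: Securing $v^*-\eta$.** Record the set $W$ of states visited since the last reset. If $W$ is draining, play any usable move and reset. Otherwise use the rule for $W$, started afresh whenever $W$ changes.

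If there are infinitely many resets, then $W_\infty$ is draining. Otherwise $W$ is eventually constant and Step 1 applies. In both cases $\tilde f\ge v^*-\eta$.

**Step 3: A maximal guarantee.** Nature can stay in $Z$, so secured vectors are bounded above. Choose $y\ge v^*-\eta$ that can be secured from all states, but cannot be once any one coordinate is raised by $\xi$.

We claim that each $j$ has a state $s_j$ from which every policy securing $y$ has $\sup_\tau\mathbb P(E_j)=1$.

Suppose not. Then each state has a securing policy for which this supremum is at most some common $\beta<1$. Let $Y(h)$ be the corresponding supremum from history $h$. It is a supermartingale under every nature. Fix $\beta'\in(\beta,1)$, and restart with the policy of the current state whenever $Y>\beta'$.

Each round ends with probability at most $\beta/\beta'$, so almost surely there is a last round. Throughout that round, the conditional probability of $E_j$ under the unrestarted policy is at most $\beta'$. By Lévy's zero–one law, $E_j$ almost surely fails. We have secured $y$ with its $j$-th coordinate raised by $\xi$, a contradiction.

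Let $\hat\pi$ make accurate trips to $s_1,\dots,s_N$ and then follow a policy securing $y$. Its continuation after the $j$-th trip secures $y$. Nature can guide the play to $s_j$ and then apply the claim. ∎

### G.3. A Plan below the Minimal Cost

Fix a small $\xi$ and take $y,\hat\pi$ from Lemma G.3. Put $w=y\wedge\zeta$, which lies in $B_s$ for all $s\in Z$. Call a draining set $W$ *allowed* if $e^W\ge y$.

To *try* the $k$-th gate of $W$ is to play its gate move, with the tremble that gives outer probability $\xi\mu_k$. If an outer cell occurs, the plan stops with promise $p_{s_T}$. The largest tremble $\bar t$ tends to $0$ with $\xi$.

Choose $n_1<n_2$ so that the following holds with probability at least $1-2\xi$, under $\hat\pi$ and each nature from Lemma G.3. The corresponding event $E_j$ occurs, and the sets of states visited during $[n_1,n_2]$ and during $[n_1,\infty)$ both equal $W_\infty$.

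The plan starts at any $s\in Z$ and has four phases.

1. Expose each agent $j$ with $\zeta_j<y_j$.
2. Follow $\hat\pi$ for $n_2$ stages. Let $W$ be the set visited during stages $n_1,\dots,n_2$ of this phase.
3. If $W$ is not draining, continue $\hat\pi$ while the play stays in $W$. If $W$ is allowed, run $\lceil\xi^{-2}\rceil$ cycles through its gates. Each try is preceded by a trip to the state of that gate, and a failed trip ends the phase.
4. If phase 3 ends or does not apply, keep a pointer cycling through the gates of each allowed set. When some pointer's gate is at the current state, try one such gate and advance that pointer. Otherwise follow $\hat\pi$, started afresh on entering this phase and after each try.

The promise is $w$ until the stop, except during the cycles of phase 3. There, while gate $k$ is next, it is the periodic solution of
$$u^k=\xi\mu_kz(\nu_k)+(1-\xi\mu_k)u^{k+1}.$$
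Thus $u^k=e^W+O(\xi)$. For small $\xi$, every move has $M\le v^*+\eta$, while (10) gives $\bar Q\ge v^*-\eta-O(\xi)$. So (2) holds.

**The guarantee (3).** Fix any nature. We first show that $f\ge y$ almost surely on $\{T=\infty\}$. This is clear for plays that remain in phase 3.

In phase 4, each try stops the plan with probability bounded below. An infinite play thus almost surely has finitely many tries, and $\tilde f\ge y$. If $W_\infty$ were draining, it would be allowed, and its pointer would cause another try. Hence $f=\tilde f\ge y$.

Now sum the conditional contributions of the stops to $\mathbb E(F_j-w_j)$. By (10), stops after inner cells contribute nonnegatively. A try contributes at least $\xi\mu_k(z_j(\nu_k)-w_j)$. Along any play, these bounds sum to $\xi(e_j^W-w_j)\ge0$ over each complete cycle. There are at most $2^{|Z|}+1$ incomplete cycles. So (3) is at most $O(\xi)$.

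**The incentive term (4).** For an exposed agent, use the witness from Lemma E.2. For any other agent $j$, we have $w_j=y_j$. Her witness stays in $Z$ during phase 1 and then follows the nature from Lemma G.3.

During the cycles of phase 3, witnesses guide the trips, whose total failure probability we make at most $\xi$. At a try they use rows supported in $Z$ on inner cells, and rows attaining $z_j$ on outer cells.

Outside an event of probability $O(\xi)$, an exposed agent's play stops in phase 1. For any other agent $j$, outside such an event one of two things happens:

- Phase 3 lasts forever, with constant promise $w_j$ and $f_j<w_j+\xi$.
- The cycles are entered with $w_j\le e_j^W<w_j+\xi$, and the plan stops at a try.

A try in phase 3 has $\bar Q_j=u_j$, except for the very last one. Every outer cell of a gate move requires at least two agents to tremble. So, given any own action $b$, the outer probability $o(b)$ is at most $\bar t$. Therefore
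$$\operatorname{Var}_j\le4\sum_b\pi_j(b)\,o(b)^2\le4\bar t\,\xi\mu_k.$$
These terms have expected sum at most $4\bar t$.

Apart from these tries, the promise changes only on entering the cycles, on leaving them, and at the stop. By (11) and Lemma E.2, all remaining terms contribute $O(\xi)$. Hence $\mathcal E\to0$ as $\xi\to0$.

**The contradiction.** Every stop has promise $p_{s_T}$, so (6) gives $H_s(w)\le c^*+2\mathcal E$. By uniqueness of the minimizer, $w\to p$ as $\xi\to0$. There are finitely many draining sets, so for small $\xi$ every allowed set has $e^W\ge p$.

Such a $\nu^W$ charges a cell with no row supported in $C$. Otherwise all its cells would have $z\le p$, hence $z=p$, and they would all be neutral. By compactness, a fixed fraction of the stopping mass of each complete cycle therefore lands outside $C$.

By (9), the same is true of stops after inner cells. So there is a constant $K''$, independent of $\xi$ and $\tau$, with
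$$\mathbb P(T<\infty,\ s_T\in C)\le K''\,\mathbb P(T<\infty,\ s_T\notin C)+O(\xi).$$
The probability of stopping in $C$ is thus bounded away from one, uniformly in $\tau$ and in small $\xi$.

The integrand in (6) is always at most $c^*$. When $w$ is near $p$, it is below $c^*$ by a fixed amount unless the plan stops in $C$. For small $\xi$, this gives $H_s(w)<c^*$. That is impossible, because $s\in C$ and $w\in B_s$.

Appendices F and G exclude both possibilities for $Z$. This proves Proposition 5.6, and with it Theorem 5.2. ∎
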